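# Boundary Force Control of Dual One-Link Flexible Arms with Large Deflections and Loss of Contact: A Global Grasp-or-Jam Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study grasping by two flexible arms driven only at their roots, with no small-deflection approximation and no assumption that contact persists. Each arm is a planar inextensible rod with positive rotary inertia, a hub and a tip mass, and has no internal damping. The object slides along one axis and meets the tips through frictionless, unilateral Hunt–Crossley contacts with positive damping. We first prove that one unsaturated root torque, using PD and strain-rate feedback, stabilizes such an arm globally and exponentially under every constant tip load up to an explicit value $\lambda_c$. We then consider a desired grasping force below $\lambda_c$. Under this feedback, or under saturated PD feedback with torque limits of at least $\lambda_c$ times the arm length, every finite-energy motion either converges to the prescribed grasp or jams, with both contact forces asymptotically at least $\lambda_c$. In particular, bouncing always ends in finite time. Jamming can occur, but not below an energy threshold defined by a static problem. With strain-rate feedback, convergence to the grasp is exponential. No contact-force sensor is used.**

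## I. Introduction

Light, flexible links make gentle grippers, because the links bend before the object breaks. This compliance brings two difficulties. The deflections need not be small, and a fingertip can push but cannot pull, so a vibrating arm bounces on the object.

The PDE theory of dual-arm grasping has avoided both. Exponential stability was proved in [2] and [3] for linear Euler–Bernoulli and Timoshenko arms that remain attached to the object. Our starting point is the work of Hejrati [1], who reduces force control to position control, allows uncertain inertias and input constraints, and concludes uniform ultimate boundedness. That work assumes permanent contact and places a third actuator at the object. It adopts a linear model to avoid integro-differential equations, and treats the neglected dynamics as a bounded uncertainty. Here we analyze the exact large-deflection equations, with loss of contact and without the third actuator.

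Known stability results for large deflections need small data, internal damping or more actuation. Rodriguez and Leugering [4] prove local exponential stabilization of geometrically exact shearable beams by boundary forces and moments. Do [5] obtains global practical stability with actuation of that kind. For the inextensible cantilever, Deliyianni and Webster [6] prove exponential decay for small data under Kelvin–Voigt damping. Caflisch and Maddocks [7] established global existence for the elastica with rotary inertia, which is the rod model used here. Collisions of a PD-controlled link [8] and force control that exploits the damping of a soft environment [9] have been studied for linear beams. Recent nonlinear results on soft-robot regulation [10] and sensorless grasping [11] concern finite-dimensional models. The first assumes damping in every coordinate, and the second is local and assumes permanent contact.

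The contributions of this paper are as follows.

1) A single unsaturated root torque stabilizes the exact arm exponentially from **every** finite-energy state, with constants independent of that state (Theorem 1). For a free tip this holds for all positive gains and inertias. For a loaded tip it holds under explicit inequalities.

2) For two arms and an object with dissipative unilateral contacts, and under the same inequalities, we prove a global alternative between convergence and jamming (Theorem 2). It also holds for saturated PD control that measures only the hub angles and rates, given a lower bound on the torque limits. It rules out perpetual bouncing at every amplitude.

3) We exclude jamming below a static energy threshold, and prove exponential convergence to the grasp under strain-rate feedback (Theorem 3). Section IV shows that the threshold can admit large deflections and that jamming does occur.

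To our knowledge, the first two are the first global results for undamped exact arms actuated only by root torques. The main idea concerns the classical multiplier $(x-l)w_x$ of [12], which also appears in [1]. We apply it to the tangent angle instead of the deflection. The resulting virtual displacement contains a dilation of the rod that preserves inextensibility. The unknown tension then does no work, and the remaining terms are bounded by quadratic expressions at every amplitude.

## II. Dynamic Equations & Preliminaries

The system moves in a horizontal plane. The two arms may differ, and we omit the arm index when discussing one of them. All constants in Table I are positive.

Table I. Notation

| Symbol | Description |
|---|---|
| $l,\ B$ | Length and bending stiffness |
| $\rho,\ I$ | Mass and rotary inertia per unit length |
| $J,\ m,\ M$ | Hub inertia, tip mass and object mass |
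| $\varphi(s,t),\ \theta=\varphi(0,t)$ | Tangent angle at arc length $s$, and hub angle |
| $r(s,t),\ R=r(l,t)=(X,Y)$ | Centerline and tip, relative to the hub |
| $n(s,t),\ F(t)$ | Internal force and external tip force |
| $\mu,\ \tau$ | Root bending moment and motor torque |
| $y,\ \lambda_i$ | Object position and contact forces |

Let $\perp$ denote rotation by $\pi/2$, and put $\mathbf t=(\cos\varphi,\sin\varphi)$ and $\nu=\mathbf t^\perp$. Hamilton's principle gives

$$r=\int_0^s\mathbf t,\qquad \rho r_{tt}=n_s,\qquad I\varphi_{tt}=B\varphi_{ss}+N,\qquad N=n\cdot\nu, \tag{1}$$

$$\varphi_s(l)=0,\qquad B\varphi_s(0)=\mu,\qquad m\ddot R=F-n(l), \tag{2}$$

$$J\ddot\theta=\mu+\tau. \tag{3}$$

As in [1], the object slides along the second coordinate axis. Its two faces are flat, frictionless and normal to that axis. Only the tips interact with it. The edges of the faces and all collisions of the links are ignored. Put $\varepsilon_1=1$ and $\varepsilon_2=-1$. The indentations and forces are

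$$\delta_i=\varepsilon_i(Y_i-y)+d_i,\qquad \lambda_i=g_i(\delta_i)\max\{1+b_i\dot\delta_i,0\},$$

$$F_i=(0,-\varepsilon_i\lambda_i),\qquad M\ddot y=\lambda_1-\lambda_2. \tag{4}$$

The constants $d_i$ encode the hub locations and the width of the object.

*Assumption 1:* We have $b_i>0$. The function $g_i$ is locally Lipschitz on $\mathbb R$, vanishes on $(-\infty,0]$, and is $C^1$ with $g_i'>0$ on $(0,\infty)$.

This includes the Hunt–Crossley law [13] with any stiffness and any positive damping.

**Control objective.** Fix a position $y^d$ and a force $\lambda^d>0$ in the range of both $g_i$. Define $\delta_i^d=g_i^{-1}(\lambda^d)$ and $Y_i^d=y^d+\varepsilon_i(\delta_i^d-d_i)$. We require the target to be within reach, that is, $|Y_i^d|<l_i$. The desired shape solves

$$B\varphi^d_{ss}=\varepsilon\lambda^d\cos\varphi^d,\qquad \varphi^d_s(l)=0,\qquad \int_0^l\sin\varphi^d=Y^d. \tag{5}$$

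Shooting from the tip angles $\pm\pi/2$ gives $Y=\pm l$. Hence a solution with tip angle in $(-\pi/2,\pi/2)$ exists, and we fix one. Equation (5) replaces the cubic profile of [1]. The goal is $\varphi_i\to\varphi_i^d$, $y\to y^d$ and $\lambda_i\to\lambda^d$.

**Input constraint.** After the dead-zone compensation of [1, Lemma 5], the actuator is the asymmetric saturation

$$\operatorname{sat}(v)=\max\{-\tau^-,\min\{v,\tau^+\}\},\qquad \tau^\pm>0.$$

**Function spaces.** We write $\|\cdot\|$ for the norm of $L^2(0,l)$. Let $\mathcal M$ be the Hilbert space of planar fields with inner product

$$\langle u,u'\rangle=\rho\int_0^l u\cdot u'+m\,u(l)\cdot u'(l),$$

where the tip value is a separate component. Define $A:L^2\to\mathcal M$ by $(A\zeta)(s)=\int_0^s\zeta\nu$. Then $r_t=A\varphi_t$ and $r^\perp=A1$.

A *motion* of an arm is a solution of (1)–(2) such that, locally in time,

$$\varphi\in L^\infty(H^1),\quad \varphi_t\in L^\infty(L^2),\quad n\in L^2(H^1),\quad \dot\theta,\mu,F\in L^2.$$

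The equations hold in distributions, with the two Neumann conditions in variational form.

*Lemma 1:* Along a motion on an open time interval, $(\varphi,\varphi_t)$ is continuous in $H^1\times L^2$. Let $\varphi^*(s)$ be smooth and put $\psi=\varphi-\varphi^*$. Then

$$\frac{d}{dt}\,\frac12\big(I\|\varphi_t\|^2+B\|\varphi_s\|^2\big)=-\mu\dot\theta+\int_0^lN\varphi_t, \tag{6}$$

$$\begin{aligned}\frac d{dt}\int_0^l I(s-l)\varphi_t\psi_s={}&\frac l2\big(I\dot\theta^2+B\psi_s(0)^2\big)-\frac12\big(I\|\varphi_t\|^2+B\|\psi_s\|^2\big)\\&+\int_0^l(N+B\varphi^*_{ss})(s-l)\psi_s,\end{aligned} \tag{7}$$

where $\psi_s(0)=\mu/B-\varphi_s^*(0)$. These assertions use only the wave equation for $\varphi$, and hold for any source $N\in L^1_{\rm loc}(L^2)$. For a motion we also have

$$\int_0^lN\zeta=F\cdot(A\zeta)(l)-\langle r_{tt},A\zeta\rangle\qquad(\zeta\in L^2), \tag{8}$$

$$\dot L=-\mu+F\cdot R^\perp,\qquad L:=I\int_0^l\varphi_t+\langle r_t,r^\perp\rangle. \tag{9}$$

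*Proof.* Mollify the wave equation in time. The mollified function is smooth in time with values in $H^2$, so (6) and (7) hold for it by integration by parts. Every term converges when the mollification is removed.

Apply (6) to the difference of two mollifications. Its energy and the derivative of its energy both tend to zero in $L^1_{\rm loc}$. The mollifications therefore converge locally uniformly in $H^1\times L^2$, which gives continuity.

For (8), integrate $\int n\cdot(A\zeta)_s$ by parts and use (1)–(2). For (9), integrate the wave equation over $s$ and take $\zeta=1$ in (8). ∎

## III. Controller Design & Stability Analysis

We first define the feedback laws. We then analyze one arm under a given tip force, and finally close the loop through the object.

### A. Control Laws and Well-Posedness

Choose gains $k,k_v>0$ and set

$$\theta^r=\varphi^d(0)-\frac Bk\varphi_s^d(0),\qquad v_0=-k(\theta-\theta^r),\qquad v=v_0-k_v\dot\theta,\qquad w=\mu+v_0.$$

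We consider a saturated PD law and an unsaturated strain-rate law:

$$\tau=\operatorname{sat}(v), \tag{PD}$$

$$\tau=v+a\dot w,\qquad a>0. \tag{SR}$$

Each motor uses measurements at its own root only. The set point uses the static data in (5). No mass, inertia or contact damping appears in either law.

Put $a=0$ for (PD). Following the treatment of rate feedback in [14], define $\eta=J\dot\theta-aw$ and interpret (3) as

$$\dot\eta=w-k_v\dot\theta+h. \tag{10}$$

Here $h=\operatorname{sat}(v)-v$ for (PD), and $h=0$ for (SR). A *solution* is a motion that satisfies (10). Its state $z=(\varphi,\varphi_t,\eta)\in H^1\times L^2\times\mathbb R$ is required to be continuous up to the initial time. The grasping system has state $(z_1,z_2,y,\dot y)$.

Let $J_a=J+ak_v$. Define $\Pi(\theta)$ by $\Pi(\theta^r)=0$, with $\Pi'=-\operatorname{sat}(v_0)$ for (PD) and $\Pi'=-v_0$ for (SR). The energy of an arm is

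$$\mathcal E=\tfrac12\big(\langle r_t,r_t\rangle+I\|\varphi_t\|^2+B\|\varphi_s\|^2+\eta^2/J_a\big)+\Pi(\theta).$$

Equations (6), (8) and (10) give

$$\dot{\mathcal E}=-D+F\cdot\dot R,\qquad D=\begin{cases}\dot\theta\,(\operatorname{sat}v_0-\operatorname{sat}v)&\text{for (PD)},\\ (Jk_v\dot\theta^2+aw^2)/J_a&\text{for (SR)}.\end{cases} \tag{11}$$

In both cases $D\ge0$. With $\Phi_i(\delta)=\int_0^\delta g_i$, the total energy satisfies

$$\mathcal H=\tfrac12M\dot y^2+\sum_i\big(\mathcal E_i+\Phi_i(\delta_i)\big),\qquad \dot{\mathcal H}=-\sum_i(D_i+Q_i), \tag{12}$$

where $Q_i=g_i(\delta_i)\dot\delta_i\max\{b_i\dot\delta_i,-1\}\ge0$. Note that $Q_i=0$ only if $g_i(\delta_i)\dot\delta_i=0$.

*Lemma 2:* Under Assumption 1 and either law, the grasping system has a unique global solution from every initial state. Its state is bounded. The norms of $\dot\theta_i,\mu_i$ in $L^2(t,t+1)$ and of $n_i$ in $L^2(t,t+1;H^1)$ are bounded uniformly in $t$. A single arm with prescribed $F\in L^2_{\rm loc}[0,\infty)$ also has a unique global solution.

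*Proof.* We reduce the problem to a semilinear wave equation, as in [7].

First regard $N$ and $h$ as given sources in the wave equation and in (10). The homogeneous linear system is dissipative for the squared norm

$$I\|\varphi_t\|^2+B\|\varphi_s\|^2+k(\theta-\theta^r)^2+\eta^2/J_a.$$

Its resolvent equation at $1$ is a coercive problem for $Iu-Bu_{ss}$, with a Neumann condition at $l$ and Robin coefficient $k+(J+k_v)/(1+a)$ at $0$. By the Lumer–Phillips theorem it generates a contraction semigroup. Identity (7) with $\varphi^*=0$, followed by density, gives for $T\le1$

$$\sup_{[0,T]}\|z\|+\|(\dot\theta,\mu)\|_{L^2(0,T)}\le C\big(\|z(0)\|+\|(N,h)\|_{L^1(0,T;L^2\times\mathbb R)}\big), \tag{13}$$

with angles measured from $\theta^r$. Uniqueness for this linear problem follows from (6) and (10).

For such a solution,

$$I\mathbf t_{tt}-B\mathbf t_{ss}=N\nu+(B\varphi_s^2-I\varphi_t^2)\mathbf t.$$

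Integration in $s$, justified by mollification, gives $Ir_{tt}=W+AN$ in $\mathcal M$, where

$$W=B\varphi_s\nu-\mu\nu(0)+\int_0^s(B\varphi_s^2-I\varphi_t^2)\mathbf t.$$

The first term of $W$ is absent from its tip component. The force balance is equivalent to $n=F-m\ddot R-\rho\int_s^lr_{tt}$, which gives $n\cdot\nu=F\cdot\nu-A^*r_{tt}$. Therefore $N=n\cdot\nu$ if and only if

$$N=(I\,\mathrm{Id}+A^*A)^{-1}(I\,F\cdot\nu-A^*W). \tag{14}$$

The right side is affine in $(\mu,F)$, with coefficients that are Lipschitz on bounded sets of states. The quantities $h$ and $\lambda_i$ are also Lipschitz on bounded sets.

Use these formulas to update the sources $N_i$, $h_i$ and the force on the object. By (13) and the Cauchy–Schwarz inequality in time, this map has size and Lipschitz constant $O(\sqrt T)$ on the unit ball of $L^1(0,T)$. It is a contraction for a time $T$ that depends only on a bound for the initial state and, if $F$ is prescribed, for $\|F\|_{L^2(0,1)}$. The fixed point has $N\in L^2(L^2)$, and hence $n\in L^2(H^1)$. Every solution satisfies (14), so it is unique.

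The sublevel sets of $\mathcal H$ are bounded. Indeed, $\Pi$ is coercive, and $\Phi_1+\Phi_2\to\infty$ as $|y|\to\infty$ because $|Y_i|\le l_i$. Thus (12) gives global existence and makes the local estimates uniform. For prescribed $F$, use (11) and Gronwall's inequality. ∎

We now specify the admissible loads.

*Assumption 2:* The number $\lambda_c\ge0$ is such that, for each arm, the quantities

$$\Lambda=\frac{\lambda_cl^2}{B},\qquad\kappa=\frac{kl}B,\qquad\gamma=\kappa-\Lambda$$

satisfy

$$\gamma>0,\qquad\frac{4\Lambda}{\pi^2}+\frac{\Lambda^2(\kappa^2+2\gamma)}{3\gamma^2}<1, \tag{15}$$

$$\frac\Lambda{\sqrt2}+\frac{m\Lambda^2}{3\rho l}<\frac32. \tag{16}$$

For (PD) we also require $\lambda_cl\le\min\{\tau^-,\tau^+\}$.

For any parameters and gains, some $\lambda_c>0$ satisfies this assumption. It involves neither $M,J,I,k_v,a$ nor the contact law.

*Lemma 3:* Assume (15). For every constant $F$ with $|F|\le\lambda_c$, the functional

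$$U_F(\varphi)=\tfrac B2\|\varphi_s\|^2+\tfrac k2(\theta-\theta^r)^2-F\cdot R$$

has a unique critical point $\varphi^F$. Uniformly in $F$, and on all of $H^1$,

$$c\|\varphi-\varphi^F\|_{H^1}^2\le U_F(\varphi)-U_F(\varphi^F)\le C\|\varphi-\varphi^F\|_{H^1}^2.$$

The map $F\mapsto\varphi^F$ is Lipschitz into $H^1$, and $(F-F')\cdot(R^F-R^{F'})\ge0$.

*Proof.* Choose units with $l=B=\rho=1$, so that $k=\kappa$. For $\psi\in H^1$ put

$$e=\psi(0),\qquad P=\|\psi_s\|,\qquad\Psi(s)=\int_0^s|\psi_s|.$$

The Cauchy–Schwarz and Wirtinger inequalities give

$$|\psi|\le|e|+\Psi,\qquad p:=\int_0^1\Psi=\int_0^1(1-s)|\psi_s|\le\frac P{\sqrt3},\qquad\|\Psi\|^2\le\frac4{\pi^2}P^2. \tag{17}$$

At any shape, the second variation in the direction $\psi$ is

$$P^2+ke^2+\int_0^1(F\cdot\mathbf t)\psi^2\ \ge\ \gamma e^2-\frac{2\Lambda}{\sqrt3}|e|P+\Big(1-\frac{4\Lambda}{\pi^2}\Big)P^2.$$

The last form is positive definite by (15). The second variation is also uniformly bounded above. This proves uniqueness, the two bounds and the Lipschitz dependence. Adding the minimality inequalities for $F$ and $F'$ gives the last assertion. ∎

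The critical point is characterized by

$$B\varphi^F_{ss}+F\cdot\nu^F=0,\qquad\varphi^F_s(l)=0,\qquad B\varphi_s^F(0)=k(\theta^F-\theta^r). \tag{18}$$

Integration gives $k(\theta^F-\theta^r)=F\cdot(R^F)^\perp$. If $\lambda^d\le\lambda_c$, our choice of $\theta^r$ makes $\varphi^d=\varphi^F$ for $F=(0,-\varepsilon\lambda^d)$.

### B. Posture Loop

Under (SR), define the relative energy

$$E_F=\mathcal E-F\cdot R-U_F(\varphi^F).$$

By Lemma 3 it is globally equivalent to

$$\langle r_t,r_t\rangle+I\|\varphi_t\|^2+\eta^2+\|\varphi-\varphi^F\|^2_{H^1}.$$

**Theorem 1.** *Consider one arm under (SR), with any set point $\theta^r$, and assume (15)–(16). There are $C,\omega>0$ such that, for every constant $F^*$ with $|F^*|\le\lambda_c$, every solution with tip force $F\in L^2_{\rm loc}$, and all $t\ge t_0$,*

$$E_{F^*}(t)\le Ce^{-\omega(t-t_0)}E_{F^*}(t_0)+C\int_{t_0}^te^{-\omega(t-t')}|F(t')-F^*|^2dt'. \tag{19}$$

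*The constants do not depend on the solution and can be chosen uniformly as $I\to0$. In particular, an arm with a free tip is globally exponentially stable for all positive parameters and gains.*

**Proof.** Take $l=B=\rho=1$. A star denotes the equilibrium for $F^*$. Put $E=E_{F^*}$, $\psi=\varphi-\varphi^*$ and $f=F-F^*$, and use the notation of (17). By (11) and (18),

$$\dot E=-D+f\cdot\dot R,\qquad\psi_s(0)=w+ke. \tag{20}$$

*Step 1: An exact multiplier identity.* Let $\zeta=(s-1)\psi_s$ and $\xi=(1-s)\varphi^*_s$. Since $\varphi_s\nu=\mathbf t_s$, integration by parts gives

$$Z:=A\zeta=(s-1)r_s-r+\mathbf t(0)+\int_0^s\xi\nu.$$

The first two terms form the dilation mentioned in the introduction. Using $\nu_t=r_{st}^\perp$ and $r_t(0)=0$, we obtain

$$Z_t=(s-1)r_{st}-r_t+\dot\theta\nu(0)+\xi r_t^\perp-\int_0^s\xi_s\,r_t^\perp.$$

The first and fourth terms are absent at the tip. Both $Z$ and $r_t$ belong to $H^1_{\rm loc}$ in time with values in $\mathcal M$, so the product rule applies to $\langle r_t,Z\rangle$. Also,

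$$\int_0^1(s-1)\,r_t\cdot r_{st}=-\tfrac12\|r_t\|^2,\qquad r_t\cdot r_t^\perp=0.$$

Set $G_1=I\int_0^1\varphi_t\zeta+\langle r_t,Z\rangle$. Equations (7), (8) and (18) now give

$$\begin{aligned}\dot G_1={}&-\tfrac32\|r_t\|^2-m|\dot R|^2-\tfrac I2\|\varphi_t\|^2-\tfrac12P^2\\&+\tfrac12(w+ke)^2+\tfrac I2\dot\theta^2+\dot\theta\langle r_t,\nu(0)\rangle+f\cdot Z(1)+S_1+S_2,\end{aligned} \tag{21}$$

where

$$S_1=-\Big\langle r_t,\int_0^s\xi_s\,r_t^\perp\Big\rangle,\qquad S_2=\int_0^1\zeta\,F^*\cdot(\nu-\nu^*).$$

The tension does not appear in (21).

*Step 2: The kinetic remainder.* By (18), $|\varphi^*_{ss}|\le\Lambda$ and $|\varphi^*_s|\le\Lambda(1-s)$. Hence $|\xi_s|\le2\Lambda(1-s)$. Apply Cauchy–Schwarz on the triangle $0<s'<s<1$ to the distributed part of $S_1$, and on $(0,1)$ to its tip part. This gives

$$|S_1|\le\frac\Lambda{\sqrt2}\|r_t\|^2+\frac{2m\Lambda}{\sqrt3}|\dot R|\,\|r_t\|.$$

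By (16), there is $c>0$ such that

$$-\tfrac32\|r_t\|^2-m|\dot R|^2+S_1\le-c\langle r_t,r_t\rangle. \tag{22}$$

*Step 3: The static remainder.* The bound $|\nu-\nu^*|\le|\psi|$ holds at every amplitude. Together with (17) and $\int(1-s)\Psi\Psi_s=\frac12\|\Psi\|^2$, it gives

$$|S_2|\le\Lambda|e|p+\frac{2\Lambda}{\pi^2}P^2.$$

To control the hub error we use angular momentum. By (9) and (18),

$$\dot L=-w-ke+F^*\cdot(R-R^*)^\perp+f\cdot R^\perp.$$

Since $|R-R^*|\le|e|+p$ and $|R|\le1$,

$$\frac d{dt}(eL)\le-\gamma e^2+\Lambda|e|p+\dot\theta L+|e|(|w|+|f|). \tag{23}$$

Let $G=G_1+\beta eL$ with $\beta>0$. In the resulting bound for $\dot G$, the terms that involve only $e,p,P$ are

$$S_0=\Big(\frac{k^2}2-\beta\gamma\Big)e^2+(1+\beta)\Lambda|e|p-\Big(\frac12-\frac{2\Lambda}{\pi^2}\Big)P^2.$$

From $2\Lambda|e|p\le\gamma e^2+\Lambda^2P^2/(3\gamma)$ we get

$$2S_0\le(k^2+\gamma-\beta\gamma)e^2-\Big(1-\frac{4\Lambda}{\pi^2}-\frac{(1+\beta)\Lambda^2}{3\gamma}\Big)P^2.$$

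At $\beta=1+k^2/\gamma$, the first bracket vanishes and the second is positive by (15). Fix $\beta$ slightly larger. Then

$$S_0\le-c(e^2+P^2). \tag{24}$$

*Step 4: The Lyapunov functional.* Every remaining term in (21) and (23) contains a factor $\dot\theta$, $w$ or $f$. We also have

$$|Z|\le P,\qquad L^2\le C\big(I\|\varphi_t\|^2+\langle r_t,r_t\rangle\big),\qquad\dot\theta^2+w^2+\eta^2\le CD.$$

Thus (22), (24) and Young's inequality give

$$|G|\le CE,\qquad\dot G\le-cE+C(D+|f|^2).$$

For small $\alpha>0$, the functional $V=E+\alpha G$ lies between $E/2$ and $2E$. By (20) and $m|\dot R|^2\le2E$, it satisfies

$$\dot V\le-\omega V+C|f|^2.$$

This proves (19). The constants depend on $I$ only through an upper bound. For a free tip take $\lambda_c=0$, for which (15)–(16) always hold. ∎

### C. Convergence Analysis

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $0<\lambda^d<\lambda_c$, and let both arms use (PD) or both use (SR). From every finite-energy initial state, exactly one of the following occurs.*

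*(a) Grasp. As $t\to\infty$, we have $\varphi_i\to\varphi_i^d$ and $\partial_tr_i\to0$ uniformly along each arm, and*

$$y\to y^d,\qquad\dot y\to0,\qquad\lambda_i\to\lambda^d\quad(i=1,2).$$

*(b) Jam. For $i=1,2$, we have $\liminf_{t\to\infty}\lambda_i(t)\ge\lambda_c$.*

*In both cases, both tips stay in contact with the object after a finite time.*

**Proof.** We use an invariance argument in the weak topology, in the spirit of [15]. Theorem 1 identifies the limits.

*Step 1: Limit solutions.* Let $t_j\to\infty$ and translate the solution in time by $t_j$. By Lemma 2, $\varphi$ and $r_t$ are bounded in $L^\infty(H^1)$, and their time derivatives are bounded in $L^2_{\rm loc}(L^2)$. The functions $\dot\eta$ and $\ddot y$ are bounded in $L^2_{\rm loc}$.

By the Arzelà–Ascoli theorem, along a subsequence, $\varphi,r_t,\eta,y,\dot y$ converge uniformly on bounded time intervals. So do $\delta_i$, $\dot\delta_i$ and $\lambda_i$. Under (PD), so does $\dot\theta=\eta/J$. We may also assume that $n,\mu,\dot\theta$ converge weakly in the spaces of Lemma 2. The product $n\cdot\nu$ passes to the limit because $\nu$ converges uniformly. The limit is therefore a bounded solution on $\mathbb R$, which we call a *limit solution*.

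*Step 2: The limit forces are constant.* The dissipation in (12) is integrable over $(0,\infty)$. Hence $D_i=Q_i=0$ on a limit solution. For $D_i$ under (SR) this follows from weak lower semicontinuity, and otherwise from uniform convergence.

It follows that $\Phi_i(\delta_i)$ is constant. If this constant is positive, then $\delta_i$ is constant. If it is zero, then $g_i(\delta_i)=0$. In either case $\lambda_i=g_i(\delta_i)$ is constant. Then $\ddot y$ is constant and $y$ is bounded, so

$$y\text{ is constant},\qquad\lambda_1=\lambda_2=:\lambda.$$

Under (SR), $D=0$ means $\dot\theta=w=0$. Under (PD), it implies $\operatorname{sat}v=\operatorname{sat}v_0$. In both cases (9) and (10) give

$$\frac d{dt}(L+J\dot\theta)=-\Pi'(\theta)-\varepsilon\lambda X. \tag{25}$$

*Step 3: If $\lambda<\lambda_c$, the arms are at rest.* Under (PD), consider the open set of times at which $-\tau^-<v_0<\tau^+$. If it were empty, $\Pi'(\theta)$ would be constant with modulus at least $\lambda_cl$. Since $|\lambda X|\le\lambda l<\lambda_cl$, equation (25) would contradict boundedness.

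On this set, $D=0$ forces $\dot\theta=0$. Thus $v_0$ is constant on each component, and no component has a finite endpoint. The set is therefore all of $\mathbb R$, and (10) gives $w=0$.

So $\dot\theta=w=\eta=0$ under either law. Each arm is then a bounded solution on $\mathbb R$ of the (SR) system, for any $a>0$, with the constant force $(0,-\varepsilon_i\lambda)$. Letting $t_0\to-\infty$ in (19) shows that the arm is at its equilibrium for that force.

*Step 4: If $\lambda<\lambda_c$, then $\lambda=\lambda^d$.* Write $Y_i^\lambda$ for the equilibrium tip coordinate. By Lemma 3, $\varepsilon_iY_i^\lambda$ is nonincreasing in $\lambda$. Hence so is

$$\delta_1+\delta_2=\sum_i(\varepsilon_iY_i^\lambda+d_i).$$

If $\lambda>\lambda^d$, the contact law gives $\delta_i>\delta_i^d$ for both arms, which contradicts this monotonicity. If $\lambda<\lambda^d$, it gives $\delta_i<\delta_i^d$, with the same contradiction. Thus $\lambda=\lambda^d$. It follows that $\varphi_i=\varphi_i^d$ and $y=y^d$.

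*Step 5: The alternative.* The curve $(\lambda_1(t),\lambda_2(t))$ is bounded and continuous, so its set of limit points is nonempty and connected. By Steps 1–4 this set lies in

$$\{(\lambda^d,\lambda^d)\}\ \cup\ \{(\lambda,\lambda):\lambda\ge\lambda_c\}.$$

It must lie in one of the two pieces. In the first case every limit solution is the desired equilibrium, which gives (a). The second case is (b). ∎

We next give conditions that select (a). Let $H=\mathcal H-\mathcal H^d$ be the energy in excess of its value at the desired grasp. Define

$$\mathcal U_i(\varphi)=\tfrac{B_i}2\|\varphi_s\|^2+\Pi_i(\theta)+\varepsilon_i\lambda^dY-c_i,$$

where $c_i$ is chosen so that $\mathcal U_i(\varphi_i^d)=0$. Let $H_*$ be the infimum of $\mathcal U_1(\varphi_1)+\mathcal U_2(\varphi_2)$ over all pairs of $H^1$ shapes that satisfy, for some $\lambda\ge\lambda_c$,

$$\Pi_i'(\theta_i)=-\varepsilon_i\lambda X_i\quad(i=1,2),\qquad\sum_i\varepsilon_i(Y_i-Y_i^d)\ge0. \tag{26}$$

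For given target shapes and $\lambda_c$, this static problem involves no inertia and no contact law.

**Theorem 3.** *Under the hypotheses of Theorem 2, the following hold.*

*(i) We have $H_*>0$, and alternative (a) occurs whenever $H(0)<H_*$. If $\sup g_i\le\lambda_c$ for one of the contacts, it occurs from every initial state.*

*(ii) Under (SR), alternative (a) implies exponential convergence of the state in the energy norm, and of both contact forces. The rate does not depend on the initial state.*

**Proof.** *(i)* Expanding the definitions gives

$$\begin{aligned}H={}&\tfrac12M\dot y^2+\sum_i\big(\mathcal E_i+\varepsilon_i\lambda^dY_i-c_i\big)\\&+\sum_i\big[\Phi_i(\delta_i)-\Phi_i(\delta_i^d)-\lambda^d(\delta_i-\delta_i^d)\big].\end{aligned} \tag{27}$$

The square brackets are nonnegative by convexity. The $i$th term of the first sum is at least $\mathcal U_i(\varphi_i)$.

We claim that $\mathcal U\ge0$, and that $\mathcal U(\varphi)\to0$ implies $\varphi\to\varphi^d$ in $H^1$. For (SR) this is Lemma 3. For (PD), add to $\varphi$ the constant $q$ of least modulus that brings $v_0$ into $[-\tau^-,\tau^+]$. This lowers $\mathcal U$ by at least $(\lambda_c-\lambda^d)l|q|$. In that range $\Pi$ is quadratic, so Lemma 3 applies.

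Next, $X^d\ne0$. Otherwise (5) shows that $u=\varphi_s^d$ vanishes at both ends and solves $Bu_{ss}=-\varepsilon\lambda^d(\sin\varphi^d)u$. Since $\lambda^dl^2/B<\pi^2$, we get $u=0$. Then $\cos\varphi^d=0$, contrary to $|Y^d|<l$.

If $H_*=0$, a minimizing sequence converges to the target shapes. Condition (26) gives $|\Pi'(\theta)|\ge\lambda_c|X|$. In the limit this reads $\lambda^d|X^d|\ge\lambda_c|X^d|$, a contradiction. So $H_*>0$.

Suppose now that (b) holds, and take a limit solution. It has $\lambda=g_i(\delta_i)\ge\lambda_c$. This is impossible if $\sup g_i\le\lambda_c$, because $g_i$ is strictly increasing on $(0,\infty)$.

In general, $\delta_i>\delta_i^d$ and $y$ are constant on the limit solution. Hence the $Y_i$ are constant and satisfy the last inequality in (26). By (11), each $\mathcal E_i$ is constant. By (27) and weak lower semicontinuity,

$$\mathcal U_1(\varphi_1(t'))+\mathcal U_2(\varphi_2(t''))\le H(0)\qquad\text{for all }t',t'',$$

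where $H(0)$ refers to the original solution. Since $L+J\dot\theta$ is bounded, each arm has a sequence of times along which the right side of (25) tends to zero. Weak $H^1$ limits of the shapes at these times satisfy (26). Therefore $H_*\le H(0)$.

*(ii)* Write $E_i^\sigma$ for the relative energy of arm $i$ with load $(0,-\varepsilon_i\sigma)$. Since $\lambda_i\to\lambda^d$, estimate (19) gives $E_i^{\lambda^d}\to0$. Hence the state converges to the target. For large $t$, (12) and (27) give

$$H\asymp\dot y^2+\sum_i\big(E_i^{\lambda^d}+|\delta_i-\delta_i^d|^2\big),\qquad-\dot H\ge c\sum_i\dot\delta_i^2. \tag{28}$$

All constants below refer to a fixed neighborhood of the target. Only $C_T$ depends on $T$.

Take a large $t_0$ and $T\ge1$. Freeze the loads at $\sigma_i=g_i(\delta_i(t_0))<\lambda_c$, and put $\Delta=H(t_0)-H(t_0+T)$. By (4) and (28),

$$\sup_{[t_0,t_0+T]}|\delta_i-\delta_i(t_0)|^2+\int_{t_0}^{t_0+T}\big(\dot\delta_i^2+|\lambda_i-\sigma_i|^2\big)dt\le C_T\Delta. \tag{29}$$

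Lemma 3 gives $E_i^{\sigma_i}(t_0)\le CH(t_0)$. Set

$$\Omega^2=e^{-\omega T}H(t_0)+C_T\Delta,\qquad K=[t_0+T-1,\,t_0+T],$$

where $\omega$ is the smaller of the two rates in Theorem 1. Applying (19) with the frozen loads gives $E_i^{\sigma_i}\le C\Omega^2$ on $K$.

Since $\dot y=\dot Y_1-\dot\delta_1$, we get $\int_K\dot y^2\le C\Omega^2$. Test $M\ddot y=\lambda_1-\lambda_2$ against a translate of a fixed smooth function with integral one, supported in $K$. Together with (29), this gives $|\sigma_1-\sigma_2|\le C\Omega$.

Now consider

$$\chi(\sigma)=\sum_i\big(g_i^{-1}(\sigma)-\varepsilon_iY_i^\sigma-d_i\big).$$

On $K$ we have $\delta_i=g_i^{-1}(\sigma_i)+O(\Omega)$ and $Y_i=Y_i^{\sigma_i}+O(\Omega)$. The identity $\sum\delta_i=\sum(\varepsilon_iY_i+d_i)$ therefore gives $|\chi(\sigma_1)|\le C\Omega$. The function $\chi$ vanishes at $\lambda^d$. By Assumption 1 and Lemma 3, its difference quotients near $\lambda^d$ have a positive lower bound. Hence $|\sigma_i-\lambda^d|\le C\Omega$.

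Combining these bounds with (28), and using that $H$ is nonincreasing, we obtain

$$H(t_0+T)\le\int_KH\,dt\le Ce^{-\omega T}H(t_0)+C_T\big(H(t_0)-H(t_0+T)\big).$$

Choose $T$ with $Ce^{-\omega T}\le\frac12$. Then, for all large $t_0$,

$$H(t_0+T)\le\frac{C_T+1/2}{C_T+1}\,H(t_0).$$

Iteration gives exponential decay of $H$. Finally, (4) and (28) give $|y-y^d|+|\lambda_i-\lambda^d|\le C\sqrt H$. ∎

## IV. Numerical Examples

These examples evaluate the conditions above directly. They are not simulations.

*Scenario I: Admissible loads.* The arms of [1] have $B=0.115\ \mathrm{N\,m^2}$, $l=0.2$ m, $\rho=0.054$ kg/m and $m=0.1$ kg. Take $k=35$ N·m/rad and $\lambda_c=1.5$ N, which is three times the desired force used there. Then $\Lambda\approx0.522$, and the left sides of (15) and (16) are about $0.31$ and $1.21$. Assumption 2 therefore holds for every object mass, hub inertia and positive rotary inertia, provided that the torque limits are at least $0.3$ N·m.

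For $m\le2\rho l$ and $\kappa\ge7$, one may take $\Lambda=1$. At this load, linear theory would predict a tip deflection of $l/3$.

*Scenario II: The threshold admits large deflections.* Take identical arms under (SR), with $l=B=\rho=1$, $m\le13$, $k=1$ and $Y_i^d=0$. Then $\lambda_c=1/2$ is admissible. We claim that $H_*>0.2$ for all small $\lambda^d$.

Suppose not, and let $\lambda^d\to0$. Then $\varphi^d\to0$ and $\theta^r\to0$. In (26), one arm has $\varepsilon_iY_i\ge0$. After a reflection, a weak limit of near-minimizers gives a shape with

$$Y\ge0,\qquad\theta X\le0,\qquad|X|\le2|\theta|,\qquad\theta^2+\|\varphi_s\|^2\le0.4.$$

Thus $u:=|\theta|<0.64$, and $|R-\mathbf t(0)|<0.37$ by (17). Each of the following cases contradicts that bound.

- If $\theta>0$, then $|R-\mathbf t(0)|\ge\cos u>0.8$.
- If $\theta\le-0.4$, then $|R-\mathbf t(0)|\ge\sin u>0.38$.
- If $-0.4\le\theta\le0$, then $|R-\mathbf t(0)|\ge(\cos u+2\sin u-2u)/\sqrt5>0.4$.

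In physical units, $H_*>0.2B/l$. This exceeds the bending energy of an arm curled into a circular arc of $36^\circ$.

*Scenario III: Jamming occurs.* Take identical arms and contacts under (SR), with $d_i=y^d=0$, mirror-image target shapes and small $\lambda^d$. Let $\varphi^\sharp$ be the shape of arm 1 given by (5) for the force $20\lambda^d$. Choose

$$k=\frac{20\lambda^dX^\sharp-\lambda^dX^d}{2\pi+\theta^d-\theta^\sharp}=\Big(\frac{19}{2\pi}+o(1)\Big)\lambda^dl.$$

Then $\lambda_c=2\lambda^d$ satisfies Assumption 2 for small $\lambda^d$. The configuration $\varphi_1=\varphi^\sharp-2\pi$, $\varphi_2=-\varphi_1$, $y=0$ satisfies (4) and (18) with force $20\lambda^d$. It is an equilibrium in which each hub has been wound through one turn. Alternative (b) therefore cannot be removed from Theorem 2.

## Conclusion

Applying the classical multiplier to the tangent angle gives a global strict Lyapunov functional for the exact flexible arm with one root torque. Under Assumptions 1 and 2 and for $\lambda^d<\lambda_c$, it shows that two such arms always stop bouncing on the object, and that they reach the prescribed position and force unless they jam.

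The proofs need positive rotary inertia and compliant, dissipative contact. They do not cover friction, rotation of the object or uncompensated dead zones. Under saturation we prove uniform convergence of shapes, centerline velocities and forces, but neither a rate nor convergence in the energy norm. The load $\lambda_c$ is sufficient and is not claimed to be optimal.

## References

[1] M. Hejrati, "Neuro-adaptive boundary force control of dual one-link flexible arms with unmodeled dynamics and input constraints," arXiv:2208.08804, 2022.

[2] T. Endo, F. Matsuno, and H. Kawasaki, "Simple boundary cooperative control of two one-link flexible arms for grasping," *IEEE Trans. Automat. Control*, vol. 54, pp. 2470–2476, 2009.

[3] T. Endo, F. Matsuno, and Y. Jia, "Boundary cooperative control by flexible Timoshenko arms," *Automatica*, vol. 81, pp. 377–389, 2017.

[4] C. Rodriguez and G. Leugering, "Boundary feedback stabilization for the intrinsic geometrically exact beam model," *SIAM J. Control Optim.*, vol. 58, 2020; arXiv:1912.02543.

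[5] K. D. Do, "Stabilization of exact nonlinear Timoshenko beams in space by boundary feedback," *J. Sound Vib.*, vol. 422, 2018.

[6] M. Deliyianni and J. T. Webster, "Theory of solutions for an inextensible cantilever," arXiv:2005.11836, 2020.

[7] R. E. Caflisch and J. H. Maddocks, "Nonlinear dynamical theory of the elastica," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 99, 1984.

[8] F. M. C. Ching and D. Wang, "Exact solution and infinite-dimensional stability analysis of a single flexible link in collision," *IEEE Trans. Robot. Autom.*, vol. 19, 2003.

[9] T. Endo, M. Sasaki, F. Matsuno, and Y. Jia, "Contact-force control of a flexible Timoshenko arm in rigid/soft environment," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[10] P. Pustina, E. Shahabi, D. Feliu-Talegon, A. De Luca, and C. Della Santina, "Collocated shape regulation for soft robots," arXiv:2609.27469, 2026.

[11] M. Hazini, J. Dasdemir, and W. B. J. Hakvoort, "Nonlinear contact force regulation in coupled Euler–Lagrange systems: Application to robotic grasping," arXiv:2612.10730, 2026.

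[12] G. Chen, M. C. Delfour, A. M. Krall, and G. Payre, "Modeling, stabilization and control of serially connected beams," *SIAM J. Control Optim.*, vol. 25, pp. 526–546, 1987.

[13] K. H. Hunt and F. R. E. Crossley, "Coefficient of restitution interpreted as damping in vibroimpact," *J. Appl. Mech.*, vol. 42, 1975.

[14] F. Conrad and Ö. Morgül, "On the stabilization of a flexible beam with a tip mass," *SIAM J. Control Optim.*, vol. 36, 1998.

[15] J. M. Ball and M. Slemrod, "Feedback stabilization of distributed semilinear control systems," *Appl. Math. Optim.*, vol. 5, 1979.
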